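\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cnt}{cnt}

\title{Recovering Mindsets with Tangles:\\ Sharp Thresholds for Noise and Questionnaire Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tangle of a binary questionnaire selects one answer to each question so that any three selected answers are shared by many participants. Klepper et al.\ proved that the tangles are exactly the $k$ planted random mindsets if the noise is below $1/(k+3)$ and there are sufficiently more than $k2^k$ questions. We replace both conditions by sharp ones. For questionnaires of that length, we find the exact range of agreement parameters that give recovery, and hence the exact noise threshold for every $k$. It is asymptotic to $2/k$. We then show that the number of questions needed is $(\kappa+o(1))^k$ for an explicit constant $\kappa\approx1.1098$. Above this length, tangles tolerate noise $(2-\eps)/k$ with $O(k\log m)$ participants for $m$ questions, where the earlier bound needed order $k^3\log m$. Below it, they fail even on noiseless data. Both obstacles come from checking only three answers at a time: checking $O(\log k)$ answers gives recovery at every noise level below $1/2$ from $O(\log k)$ questions.
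\end{abstract}

\section{Introduction}

In this paper, we determine when tangles recover the clusters in a binary questionnaire. Tangles come from the graph minor theory of \citet{RS}. Following a proposal of \citet{Diestel}, \citet{Klepper} developed them into a clustering method with statistical guarantees.

Suppose that $n$ persons answer $m$ yes/no questions. Each person follows one of $k$ hidden answer patterns, called mindsets, but departs from it on each question with probability $p$. Possibly nobody reproduces a mindset exactly. The tangle method therefore tests candidate patterns locally: it accepts a pattern if any three of its answers were given jointly by at least $a$ persons. If $a$ is too large, the mindsets fail this test. If $a$ is too small, or if there are too few questions to expose them, other patterns pass it as well.

\citet[Section~4.2]{Klepper} proved that the accepted patterns are precisely the mindsets, with high probability, if
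\begin{equation}\label{eq:old}
p<\frac1{k+3}\qquad\text{and}\qquad p<\frac an<\frac{1-3p}{k}.
\end{equation}
Their theorem assumes that the mindsets are non-degenerate, and their estimate for the probability of this event needs $m>k2^k$. Their bound $km\exp(-2n(a/n-p)^2/k)$ on the probability of a spurious tangle needs $n>\frac12k^3\ln(km)$. To our knowledge, this is the best previous guarantee for tangles in this model.

\medskip
Our contributions are the following.
\begin{itemize}
\item {\bf The exact noise threshold.} For long questionnaires, we compute both endpoints of the interval of agreement parameters that give recovery (Theorem~\ref{thm:window}). This yields the noise threshold in closed form for every $k$ (Corollary~\ref{cor:noise}).

\item {\bf The sharp number of questions.} We lower the number of questions from $k2^k$ to about $1.11^k$ and prove that the base of this exponential is optimal (Theorem~\ref{thm:length}). The same theorem allows twice the noise of \eqref{eq:old} asymptotically and saves a factor of order $k^2$ in the number of persons. The model and the definition of tangles are unchanged.

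\item {\bf The price of the number three.} If consistency is required of $O(\log k)$ answers, then every fixed $p<1/2$ is tolerated, with logarithmically many questions and polynomially many persons (Theorem~\ref{thm:r}).
\end{itemize}

\section{Tangles: Notation and definitions}

Let $V$ be a set of $n$ persons, and let $v(s)\in\{0,1\}$ be the answer of person $v$ to question $s\in[m]=\{1,\dots,m\}$. We always assume $m\ge3$. Question $s$ cuts $V$ into the two sides $\{v:v(s)=0\}$ and $\{v:v(s)=1\}$. An {\bf orientation} picks a side of each cut, so it is a vector $\tau\in\{0,1\}^m$.

A {\bf triple} $T$ consists of three distinct questions with an answer to each. It is a triple of $\tau$ if these are the answers that $\tau$ picks. We write $\cnt(T)$ for the number of persons who give all three answers.

\begin{definition}[Tangles]
An orientation $\tau$ is a \emph{tangle} with \emph{agreement parameter} $a\in\mathbb N$ if $\cnt(T)\ge a$ for every triple $T$ of $\tau$. More generally, $\tau$ is an \emph{$r$-wise tangle} if for any $r$ distinct questions at least $a$ persons agree with $\tau$ on all of them.
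\end{definition}

\section{Theoretical guarantees: Binary Questionnaire}

We recall the model and then state the results. All proofs are in Appendix~\ref{app}.

\subsection{Generative model}

We use the model of \citet{Klepper}. The mindsets $\mu_1,\dots,\mu_k\in\{0,1\}^m$, $k\ge2$, are independent and uniform. Each is held by $n/k$ persons. A person with mindset $\mu_i$ answers question $s$ by $\mu_i(s)$ with probability $q=1-p$, where $0\le p<1/2$, and all answers are independent given the mindsets. Tangles {\bf recover} the mindsets if the set of tangles equals $\{\mu_1,\dots,\mu_k\}$.

A triple is {\bf witnessed} if it is a triple of some mindset. The mindsets are {\bf non-degenerate} if they are the only orientations all of whose triples are witnessed. This is the assumption made by \citet{Klepper}.

Each question splits $[k]$ into two parts, one possibly empty, according to the answers of the mindsets. We call the questionnaire {\bf rich} if each of the $2^{k-1}$ unordered splits arises from at least five questions. If $M=m2^{1-k}\ge4$, a Chernoff bound shows that richness fails with probability at most $2^{k-1}M^4e^{-M}$. This tends to $0$ whenever $m\to\infty$ and $m\ge k2^k$. So rich questionnaires are typical in the regime of the earlier theorem.

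\subsection{Main results in the questionnaire setting}

Put $\ell=1$ for $k=2$ and $\ell=\lceil k/2\rceil+1$ for $k\ge3$, and define
\[
\alpha_-=\frac{\ell\,pq^2+(k-\ell)\,p^2q}{k},\qquad
\alpha_+=\frac{q^3+(k-1)p^3}{k}.
\]
Our first theorem says that recovery happens when $a/n$ lies above $\alpha_-$ and below $\alpha_+$, and only then.

\begin{theorem}[The exact range of the agreement parameter]\label{thm:window}
Fix mindsets for which the questionnaire is rich, and let $\Delta>0$. With probability at least $1-3m^3e^{-n\Delta^2}$ over the answers, the following hold for all $a$.
\begin{enumerate}
\item If $\sqrt{\alpha_-}+\Delta\le\sqrt{a/n}\le\sqrt{\alpha_+}-\Delta$, then tangles recover the mindsets.
\item If $\sqrt{a/n}\le\sqrt{\alpha_-}-\Delta$ or $\sqrt{a/n}\ge\sqrt{\alpha_+}+\Delta$, then they do not.
\end{enumerate}
If the mindsets are only assumed non-degenerate, the first statement holds with $pq^2$ in place of $\alpha_-$.
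\end{theorem}

For $p>0$ we have $\alpha_-\le pq^2<p$ and $\alpha_+>(1-3p)/k$, so both ends of the range in \eqref{eq:old} are improved.

\begin{corollary}[The exact noise threshold]\label{cor:noise}
Let $p_2=1/2$, and for $k\ge3$ let
\[
p_k=\frac{2}{2+\lceil k/2\rceil+\sqrt{\lceil k/2\rceil^2+4k-4}}.
\]
Fix $p$ and a rich questionnaire, and let $n\to\infty$. If $p<p_k$, then there is an $\alpha$ such that tangles with $a=\lceil\alpha n\rceil$ recover the mindsets with probability tending to $1$. If $p>p_k$, then the probability that some $a$ gives recovery tends to $0$.
\end{corollary}

For example, $p_3=2-\sqrt3$, $p_4=1/4$ and $p_5=1/5$, while $kp_k\to2$.

\medskip
We turn to much shorter questionnaires, in which only an exponentially small fraction of the splits occurs. Let
\[
I(x)=\ln2+x\ln x+(1-x)\ln(1-x).
\]
The convex function $2I(x)-x\ln(4/3)$ is negative at $1/2$ and positive at $1$. Let $x_*$ be its unique zero in between, and set
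\[
\kappa=e^{I(x_*)}=(4/3)^{x_*/2}.
\]
Numerically, $x_*\approx0.7242$ and $\kappa\approx1.1098$. The following is our main theorem.

\begin{theorem}[The sharp number of questions]\label{thm:length}
Fix $\eps\in(0,1)$ and let $k\to\infty$, with $m,n,p,a$ depending on $k$. Put $\omega=1/16$ if $m\le1.16^k$, and $\omega=0$ otherwise.
\begin{enumerate}
\item Suppose that $m\ge(\kappa+\eps)^k$ and
\begin{equation}\label{eq:new}
\Big(\frac12+\omega\Big)kp+\eps\ \le\ \frac{ka}{n}\ \le\ 1+\omega kp-\eps.
\end{equation}
Then tangles recover the mindsets with probability at least
\[
1-o(1)-3m^3\exp\Big(-\frac{\eps^2n}{25k}\Big).
\]
\item Suppose that $\log_2k<m\le(\kappa-\eps)^k$. Then with probability $1-o(1)$ the mindsets are such that tangles do not recover them, for any answers of the persons and any $a$.
\end{enumerate}
\end{theorem}

Here the $o(1)$ terms refer to the draw of the mindsets. For either value of $\omega$, the interval in \eqref{eq:new} has length $1-kp/2-2\eps$. Hence for every $c<2$ and $p\le c/k$, some agreement parameter gives recovery from $n=O(k\log m)$ persons as soon as $m\ge(\kappa+\eps)^k$. The proof also shows that $(\kappa+o(1))^k$ is the threshold for non-degeneracy. The condition $m>\log_2k$ excludes the trivial situation in which every orientation is a mindset.

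So the usual tangles need exponentially many questions, and on long questionnaires they need noise of order $1/k$. A stronger consistency condition removes both requirements.

\begin{theorem}[$r$-wise tangles tolerate any noise]\label{thm:r}
Let $g=(1-2p)/(1-p)$, and let $r$ be an integer with $1+\frac6g\ln\frac{2k}g\le r\le m$. Fix mindsets any two of which differ on at least $m/3$ questions, and let $a=\lceil(1-g/4)q^rn/k\rceil$. Then the $r$-wise tangles are exactly the mindsets with probability at least
\[
1-2(2m)^r\exp\Big(-\frac{g^2q^rn}{64k}\Big).
\]
\end{theorem}

By Hoeffding's inequality, random mindsets have the required separation with probability at least $1-k^2e^{-m/18}$. For fixed $p<1/2$ we may therefore take $r,m=O(\log k)$ and $n=k^{O(1)}$. With these choices, even exhaustive search finds the $r$-wise tangles in time polynomial in $k$.

\subsection{Summary}

The table compares the sufficient conditions for large $k$. In the last row, the constants depend on $p$.

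\begin{center}
\begin{tabular}{lllll}
\toprule
& consistency & noise $p$ & questions $m$ & persons $n$\\
\midrule
\citet{Klepper} & triples & $(1-\eps)/k$ & $(1+\eps)k2^k$ & $O(k^3\log m)$\\
Theorem~\ref{thm:length} & triples & $(2-\eps)/k$ & $(\kappa+\eps)^k$ & $O(k\log m)$\\
Theorem~\ref{thm:r} & $O(\log k)$-wise & any $p<1/2$ & $O(\log k)$ & $k^{O(1)}\log m$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related work}

{\bf Guarantees for tangles.} The closest work is that of \citet{Klepper}. They control the errors on one question at a time, and obtain non-degeneracy by waiting until every split has appeared. They also treat block models and Gaussian mixtures in expectation. \citet{FKS} give conditions under which sampled Gaussian mixtures have distinct tangles for their components.

{\bf Intersecting families.} Non-degeneracy is a property of $m$ random pairs of complementary sets: every 3-wise intersecting choice of one set from each pair must have a common element. This is related to the random Erd\H{o}s--Ko--Rado problem for pairwise intersections \citep{BBM,HK}. Our Lemma~\ref{lem:stab} is a counting version of the high-dimensional Hoffman bound of \citet{FGL}. \citet{Tokushige} combined that bound with a theorem of the type proved by \citet{FKN} to obtain stability for 3-wise intersecting families, and a similar argument underlies the proof of Arrow's theorem by \citet{Kalai}. We transfer stability to the random questionnaire by the container method \citep{BMS,ST}. These tools give approximate recovery. Exact recovery at the constant $\kappa$ comes from the additional arguments in Lemmas~\ref{lem:descent} and~\ref{lem:spread}.

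{\bf Recovering sets of strings.} \citet{TG} study the algorithmic complexity of reconstructing a set of strings from its projections to few coordinates. The questionnaire model is an instance of noisy population recovery \citep{WY,DST}, which other algorithms solve at every constant noise level. Our negative results are thus about tangles and are not information-theoretic. Theorem~\ref{thm:r} separates a string from the others by a few coordinates, in the spirit of the partial identification of \citet{WY}.

\section{Conclusion}

We have found the exact noise threshold of tangles on rich questionnaires, and the exact exponential growth rate of the number of questions they need. Two finer questions remain open. We do not determine the subexponential factor in the critical length. Also, the converse in Corollary~\ref{cor:noise} uses richness, and we do not claim that $2/k$ is the noise threshold for shorter questionnaires. The term $\omega kp$ in \eqref{eq:new} shows that these admit larger agreement parameters, so they may tolerate somewhat more noise.

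\renewcommand{\thesection}{\Roman{section}}
\setcounter{section}{0}
\section*{Appendix}
\section{Proofs}\label{app}

The \emph{support} of answer $y$ to question $s$ is the set $\{i\in[k]:\mu_i(s)=y\}$. Suppose that a triple $T$ has supports $A,B,C$, and that $i$ lies in $e_i$ of them. Then $T$ is witnessed if and only if $A\cap B\cap C\ne\emptyset$. Given the mindsets, $\cnt(T)$ is a sum of independent Bernoulli variables with mean $n\,w(T)$, where
\[
w(T)=w(A,B,C)=\frac1k\sum_{i=1}^kq^{e_i}p^{3-e_i}.
\]
We call $w(T)$ the \emph{weight} of $T$. It does not decrease when a support is enlarged.

\begin{lemma}[Counts follow weights]\label{lem:conc}
A sum $Y$ of independent Bernoulli variables satisfies $\P(|\sqrt Y-\sqrt{\E Y}|\ge t)\le2e^{-t^2}$. In particular, with probability at least $1-3m^3e^{-n\Delta^2}$,
\begin{equation}\label{eq:conc}
\big|\sqrt{\cnt(T)/n}-\sqrt{w(T)}\big|<\Delta\quad\text{for all triples }T.
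\end{equation}
\end{lemma}

\begin{proof}
We may assume $M=\E Y>0$. Chernoff's bound on either tail at $x\ge0$ is $\exp(-(x\ln(x/M)-x+M))$. From $\ln z\le z-1$ with $z=\sqrt{M/x}$ we get $x\ln(x/M)-x+M\ge(\sqrt x-\sqrt M)^2$. For \eqref{eq:conc}, take a union bound over the $8\binom m3$ triples.
\end{proof}

\subsection{The noise threshold}

\begin{lemma}[Extremal weights]\label{lem:ext}
Every witnessed triple has weight at least $\alpha_+$. If the questionnaire is rich, then moreover:
\begin{enumerate}
\item[(a)] every mindset has a triple of weight $\alpha_+$;
\item[(b)] every orientation that is not a mindset has a triple of weight at most $\alpha_-$;
\item[(c)] there is an orientation, not a mindset, whose unwitnessed triples all have weight at least $\alpha_-$.
\end{enumerate}
\end{lemma}

\noindent\underline{Intuition:} For $k\ge3$, the spurious pattern that is hardest to reject is the majority vote of the mindsets.

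\begin{proof}
By monotonicity, a witnessed triple has weight at least $w(\{i\},\{i\},\{i\})=\alpha_+$. Three questions that split $i$ from the rest give (a). For the other parts, write
\[
\phi(j)=\big(jpq^2+(k-j)p^2q\big)/k.
\]
This function is non-decreasing, and $\phi(\ell)=\alpha_-$.

(b) Let $\mathcal F$ be the family of sets that occur as the support of at least three answers of the orientation $\tau$. Let $\mathcal G$ consist of all supersets of members of $\mathcal F$. By richness, $\mathcal G$ contains at least one of any two complementary sets. For any $A,B,C\in\mathcal G$, not necessarily distinct, $\tau$ has a triple of weight at most $w(A,B,C)$. Let $C$ be a smallest member of $\mathcal G$. Then $C\in\mathcal F$ and $|C|\le\lceil k/2\rceil$.

Suppose that $C\subseteq\{i\}$ for some $i$. As $\tau\ne\mu_i$, the support of some answer of $\tau$ misses $i$. Together with two other answers with support $C$, it forms a triple of weight at most $w([k]\setminus\{i\},\{i\},\{i\})=\phi(1)\le\alpha_-$.

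Otherwise $|C|\ge2$, so $k\ge3$. Pick $j\in C$. Since $\{j\}\notin\mathcal G$, we have $[k]\setminus\{j\}\in\mathcal G$. Let $A\subseteq[k]\setminus\{j\}$ be an inclusion-minimal member of $\mathcal G$. By the choice of $C$, there is an $i\in A\setminus C$. Since $A\setminus\{i\}\notin\mathcal G$, its complement $B$ lies in $\mathcal G$. The elements of $C\cup\{i\}$ lie in exactly two of $A,B,C$, and all others lie in exactly one. Hence $w(A,B,C)=\phi(|C|+1)\le\alpha_-$.

(c) The sequence $q^ep^{3-e}$, $e=0,\dots,3$, is convex, so it lies above the line through its values at $1$ and $2$. Summing over $i$ gives
\begin{equation}\label{eq:convex}
w(A,B,C)\ge\phi(|A|+|B|+|C|-k).
\end{equation}
For $k=2$, change $\mu_1$ on one of the at least five questions where it differs from $\mu_2$. The result is not a mindset, and all its supports are non-empty. So \eqref{eq:convex} gives weight at least $\phi(1)$.

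For $k\ge3$, pick on each question the answer with the larger support, and follow $\mu_1$ in a tie. This differs from $\mu_i$ on the questions that split $i$ from the rest. If $k$ is odd, every triple has $|A|+|B|+|C|\ge3(k+1)/2=k+\ell$. If $k$ is even, an unwitnessed triple does not consist of three ties, so $|A|+|B|+|C|\ge3k/2+1=k+\ell$. Now apply \eqref{eq:convex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Assume \eqref{eq:conc}. In the first range, triples of weight at least $\alpha_+$ have count above $a$, and triples of weight at most $\alpha_-$ have count below $a$. Lemma~\ref{lem:ext} gives recovery. If the mindsets are only non-degenerate, every other orientation has an unwitnessed triple, and its weight is at most $pq^2$.

If $\sqrt{a/n}\ge\sqrt{\alpha_+}+\Delta$, then no mindset is a tangle, by (a). Finally, let $\sqrt{a/n}\le\sqrt{\alpha_-}-\Delta$ and suppose that all mindsets are tangles. Then all witnessed triples have count at least $a$, and so do all triples of weight at least $\alpha_-$. The orientation in (c) is therefore a spurious tangle.
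\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
With $\theta=p/q<1$ we have
\[
\frac{k}{q^3}(\alpha_+-\alpha_-)=(1-\theta)\big(1-(\ell-1)\theta-(k-1)\theta^2\big).
\]
Solving the quadratic shows that this has the sign of $p_k-p$. Apply Theorem~\ref{thm:window} with $\Delta=|\sqrt{\alpha_+}-\sqrt{\alpha_-}|/3$. If $p<p_k$, the range in its first statement has non-empty interior. If $p>p_k$, the two ranges in its second statement cover all $a$.
\end{proof}

\subsection{The number of questions: lower bound}

Here and in the next subsection, it suffices to prove each claim along subsequences on which $\lambda=\lim k^{-1}\ln m\in[0,\infty]$ exists and $\omega$ is constant. ``With high probability'' means with probability $1-o(1)$ as $k\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:length}, second statement]
If all mindsets are tangles, then all witnessed triples have count at least $a$. So degenerate mindsets are never recovered, and it suffices to prove degeneracy. We have $\lambda<\ln\kappa$.

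If $\lambda=0$, the expected number of unwitnessed triples is $8\binom m3(7/8)^k=o(1)$. As there are $2^m>k$ orientations, the mindsets are degenerate with high probability.

If $\lambda>0$, let $x_\lambda\in(1/2,x_*)$ solve $I(x_\lambda)=\lambda$. For $x$ slightly below $x_\lambda$,
\[
I(x)<\lambda\qquad\text{and}\qquad2\lambda<x\ln(4/3).
\]
For each question, the support of the answer $1$ has size $\lceil xk\rceil$ with probability $e^{-I(x)k+o(k)}\le1/2$. With high probability this happens for some question. Condition on the first such question $s$ and on this support $A$. The other questions remain independent, and each has a law with density at most $2$ with respect to the uniform one. So the expected number of unwitnessed triples containing the answer $1$ to $s$ is at most $16\binom m2(3/4)^{xk}=o(1)$.

Pick $i\notin A$ and change $\mu_i$ at $s$. With high probability, all triples of the resulting orientation are witnessed. It is a mindset only if two mindsets have Hamming distance $1$, which has probability at most $k^2m2^{-m}=o(1)$.
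\end{proof}

\subsection{The number of questions: upper bound}

Fix $\zeta>0$. Three subsets of $[k]$ are \emph{light} if no element lies in all three and at most $(1/2+\omega+\zeta)k$ elements lie in two. Shrinking the sets preserves this property. A triple is light if its supports are.

\begin{proposition}[Only mindsets avoid light triples]\label{prop:light}
If $\lambda>\ln\kappa$, then with high probability every orientation that is not a mindset has a light triple.
\end{proposition}

We prove this in three stages. An orientation without light triples differs from some $\mu_i$ on fewer than $m/20$ questions (Lemma~\ref{lem:close}). If it differs from $\mu_i$ at all, then it does so on a question that splits the mindsets almost evenly (Lemma~\ref{lem:descent}). One such difference forces at least $m/20$ differences (Lemma~\ref{lem:spread}).

\subsubsection{Generating light triples}

Let $d\in\{k-1,k\}$ and identify subsets of $[d]$ with vectors in $\{0,1\}^d$. The \emph{density} of $A$ is $|A|/d$. We write $\U$ for the uniform measure on subsets, and $\E_B$ for the average over a uniform set $B$.

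For a law $\pi$ of three bits $(b_1,b_2,b_3)$, define its \emph{rate} as $J(\pi)=\ln4-H(b_2,b_3\mid b_1)$, where $H$ is entropy in nats.

For $\beta\in(1/2,9/16]$, let $\nu$ be the law that gives each pattern with zero, one, two or three ones the probability
\[
\beta-\tfrac12,\qquad\tfrac12-\tfrac{2\beta}3,\qquad\tfrac\beta3,\qquad0,
\]
respectively. Its bits are unbiased. Any two have correlation $-\rho$, where $\rho=1-4\beta/3\in[1/4,1/3)$.

If $\omega=1/16$, we take $\beta=9/16$. Then $J(\nu)=\frac9{16}\ln\frac32-\frac1{16}\ln2<0.19<2\ln\kappa$. If $\omega=0$, we take $\beta<1/2+\zeta$ so close to $1/2$ that $J(\nu)<2\ln1.16$. This is possible because $J(\nu)\to\ln(4/3)$ as $\beta\to1/2$, and $4/3<1.16^2$. In both cases,
\[
\beta<\tfrac12+\omega+\zeta\qquad\text{and}\qquad J(\nu)<\min\{2\lambda,0.3\}.
\]

Call $\pi$ \emph{admissible} if it is symmetric in the last two bits, $\pi(111)=0$, the patterns with two ones have total probability at most $\beta$, and $J(\pi)<2\lambda$. The law $\nu$ is admissible. Conditional entropy is concave in the joint law, so mixtures of admissible laws are admissible.

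Fix an admissible $\pi$ and a tolerance $\eta>0$. We call $(A,B,C)$ \emph{$\pi$-typical} if
\begin{itemize}
\item only patterns of positive probability occur among the $(A_j,B_j,C_j)$, $j\in[d]$;
\item the frequency of each pattern is within $2\eta$ of its probability;
\item the densities of $A,B,C$ are within $\eta$ of the means of the three bits.
\end{itemize}
We always take $\beta+6\eta<1/2+\omega+\zeta$. For large $k$, typical sets are then light. If $d=k-1$, they stay light when one new element is added to two of them. Define
\[
\psi_\pi(A,B,C)=4^d\prod_{j=1}^d\pi(B_j,C_j\mid A_j)
\]
if $(A,B,C)$ is typical, and $\psi_\pi=0$ otherwise. Put $K_\pi(A,B)=\E_C\psi_\pi(A,B,C)$. Note that $\psi_\nu$ is symmetric in all three arguments. We need two properties of these functions.

First, given $\xi>0$, every sufficiently small $\eta$ gives
\begin{equation}\label{eq:size}
e^{(J(\pi)-\xi)d}\le\psi_\pi\le e^{(J(\pi)+\xi)d}\ \text{ on typical sets},\qquad K_\pi\le e^{(J(\pi)/2+\xi)d}.
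\end{equation}
The bounds on $\psi_\pi$ follow by taking logarithms. Next, $K_\pi(A,B)$ vanishes unless $(A,B)$ has a typical extension. If it has one, then
\[
K_\pi(A,B)\le2^d\prod_j\pi(B_j\mid A_j)\le e^{(\ln2-H(b_2\mid b_1)+\xi)d},
\]
and $H(b_2,b_3\mid b_1)\le2H(b_2\mid b_1)$ by subadditivity and symmetry.

Second, call a set \emph{balanced} if its density is within $\eta$ of $1/2$, where $\eta$ is the tolerance chosen for $\nu$. We always have $\E_{B,C}\psi_\pi(A,B,C)\le1$, and
\begin{equation}\label{eq:mass}
\E_{B,C}\psi_\pi(A,B,C)=1-o(1)
\end{equation}
uniformly over all $A$ of size $\lceil\pi(b_1=1)d\rceil$. For $\pi=\nu$, it holds uniformly over all balanced $A$. Indeed, the left side is the probability of typicality when $(B,C)$ is drawn coordinatewise from $\pi$ given $A$, so Chebyshev's inequality applies. For $\pi=\nu$ and $A$ of density $1/2+y$ with $|y|\le\eta$, we use that the expected pattern frequencies are within $\eta$ of $\nu$, and that $B$ and $C$ have expected density $1/2-\rho y$.

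For each of the finitely many laws that we use, we choose $\xi<0.01$ with $J(\pi)/2+8\xi<\lambda$, and a tolerance for which \eqref{eq:size} holds. Put $N=\lfloor m/3\rfloor$. Then for some $c>0$ and $\Lambda=N^{1-c}$, all these laws satisfy
\begin{equation}\label{eq:Lambda}
K_\pi\le\Lambda,\qquad\psi_\pi\le\Lambda^2.
\end{equation}
An event is \emph{overwhelming} if it fails with probability at most $\exp(-N^{\Omega(1)})$. Since $2^k=N^{O(1)}$, we may intersect $2^{O(k)}$ such events with uniform constants. We use the following form of Chernoff's bound. If $Y$ is a sum of independent variables in $[0,R]$ and $\E Y\le M$, then
\begin{equation}\label{eq:chernoff}
\P(|Y-\E Y|\ge\delta M)\le2e^{-\delta^2M/(3R)}\qquad(0<\delta\le1).
\end{equation}

\begin{lemma}[Every set finds its partners]\label{lem:link}
Let $B_1,\dots,B_N,C_1,\dots,C_N$ be independent uniform subsets of $[d]$. With overwhelming probability, the following hold uniformly for all $A,C\subseteq[d]$:
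\begin{gather}
\sum_t\psi_\pi(A,B_t,C)\le2N\Lambda,\qquad\sum_tK_\pi(A,B_t)\le2N,\label{eq:rows}\\
N^{-2}\sum_{t,u}\psi_\pi(A,B_t,C_u)=\E_BK_\pi(A,B)+o(1).\label{eq:link}
\end{gather}
\end{lemma}

\begin{proof}
The two sums in \eqref{eq:rows} have means at most $N\Lambda$ and $N$, and terms at most $\Lambda^2$ and $\Lambda$. So \eqref{eq:chernoff} gives \eqref{eq:rows}, and also $N^{-1}\sum_tK_\pi(A,B_t)=\E_BK_\pi(A,B)+o(1)$. Fix $B_1,\dots,B_N$ with these properties. The variables $N^{-1}\sum_t\psi_\pi(A,B_t,C_u)$, $u\in[N]$, are independent, lie in $[0,2\Lambda]$, and have mean $N^{-1}\sum_tK_\pi(A,B_t)$. Another application of \eqref{eq:chernoff} gives \eqref{eq:link}.
\end{proof}

\subsubsection{Approximate recovery}

In this part $d=k$. Let $\mathcal S_i=\{A\subseteq[k]:i\in A\}$. For a family $\cC$ of subsets of $[k]$, let $\nu^{\otimes k}(\cC^3)$ be the probability that three sets drawn coordinatewise from $\nu$ all lie in $\cC$.

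We use the theorem of \citet{FKN}. It states that if $f\colon\{0,1\}^k\to\{0,1\}$ has Fourier weight $W=\sum_{|S|>1}\hat f(S)^2$ above the first level, then $f$ agrees with one of $0$, $1$, $x_i$, $1-x_i$ outside a set of measure $O(W)$.

\begin{lemma}[Stability]\label{lem:stab}
There is a $\delta>0$, depending only on $\beta$, such that if $\U(\cC)\ge1/2-\delta$ and $\nu^{\otimes k}(\cC^3)\le\delta$, then $\U(\cC\setminus\mathcal S_i)\le1/100$ for some $i$.
\end{lemma}

\begin{proof}
Let $f$ be the indicator of $\cC$ and $u=\U(\cC)$. We take $\delta\le1/6$, so $u\ge1/3$. Draw $(A,B,C)$ from $\nu^{\otimes k}$ and put $h(A)=\E[f(B)\mid A]$. Let $b=(1-\rho)/2\in(1/3,1/2)$ and $\sigma=b/(1-b)<1$.

Given $A_j$, the bits $B_j$ and $C_j$ are exchangeable, and each equals $A_j$ with probability $b$. Their correlation is therefore at least $-\sigma$. So, given $A$, the transition operator from $B$ to $C$ is a tensor product of self-adjoint operators with eigenvalues in $[-\sigma,1]$. Its own eigenvalues are then at least $-\sigma$, and hence
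\[
\E[f(B)f(C)\mid A]\ge h^2-\sigma h(1-h)=(1+\sigma)h(h-b).
\]
Let $\bar h=\E[h(A)\mid A\in\cC]$. Jensen's inequality gives $\delta\ge(1+\sigma)u\bar h(\bar h-b)$, so $\bar h-b\le9\delta$.

On the other hand, $\sum_{S\ne\emptyset}\hat f(S)^2=u(1-u)$, and thus
\[
u\bar h=\E[f(A)f(B)]=\sum_S(-\rho)^{|S|}\hat f(S)^2\ge u^2-\rho u(1-u)+(\rho-\rho^3)W.
\]
It follows that
\[
9\delta\ge\bar h-b\ge(1+\rho)\big(u-\tfrac12\big)+(\rho-\rho^3)W/u.
\]
So $W=O(\delta)$ and $|u-1/2|=O(\delta)$. For small $\delta$, the function $f$ is therefore $O(\delta)$-close to some $x_i$ or $1-x_i$. The second case would give $\nu^{\otimes k}(\cC^3)\ge\nu(000)-O(\delta)$. This is impossible for small $\delta$, since $\nu(000)=\beta-1/2>0$.
\end{proof}

We also use the container theorem of \citet[Corollary~3.6]{ST} for 3-uniform hypergraphs. It provides an absolute constant $c_0$ with the following property. Let $\cH$ have $v$ vertices, $e(\cH)$ edges, average degree $D_1>0$ and maximum pair degree $D_2$. Let $0<\eps_0,\tau_0\le1/2$ satisfy
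\begin{equation}\label{eq:codeg}
\frac{4D_2}{\tau_0D_1}+\frac2{\tau_0^2D_1}\le\frac{\eps_0}{72}.
\end{equation}
Call a tuple of at most $c_0\ln(1/\eps_0)$ vertex sets, each of size at most $c_0\tau_0v$, a \emph{fingerprint}. Then there is a map from fingerprints to vertex sets, called \emph{containers}, such that every independent set $\mathcal I$ has a fingerprint consisting of subsets of $\mathcal I$ whose container includes $\mathcal I$ and spans at most $\eps_0e(\cH)$ edges.

\begin{lemma}[Orientations without light triples are close to mindsets]\label{lem:close}
With high probability, every orientation without a light triple differs from some mindset on fewer than $m/20$ questions.
\end{lemma}

\begin{proof}
Write $J=J(\nu)$. Let $\cH$ have the subsets of $[k]$ as vertices and the $\nu$-typical $\{A,B,C\}$ as edges. For small $\eta$, typical sets are pairwise distinct, so $\cH$ is 3-uniform. Almost all sets are balanced, so by \eqref{eq:mass} the average of $\psi_\nu$ is $1-o(1)$. With \eqref{eq:size} we get, for large $k$,
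\[
6e(\cH)\le8^ke^{-(J-\xi)k},\qquad D_1\ge\tfrac14\,4^ke^{-(J+\xi)k},\qquad D_2\le2^ke^{-(J/2-2\xi)k}.
\]
Take $\eps_0=e^{-3\xi k}$ and $\tau_0=2^{-k}e^{(J/2+7\xi)k}$. Both tend to $0$. The left side of \eqref{eq:codeg} is at most $16e^{-4\xi k}+8e^{-13\xi k}$, so the container theorem applies. The total size of a fingerprint is at most some $L=O(ke^{(J/2+7\xi)k})\le m^{1-\Omega(1)}$. Call a container \emph{sparse} if it spans at most $\eps_0e(\cH)$ edges. Separating atypical from typical sets, we see that a sparse container satisfies
\[
\nu^{\otimes k}(\cC^3)\le o(1)+6\eps_0e(\cH)\,8^{-k}e^{(J+\xi)k}=o(1).
\]

If $\tau$ has no light triple, the supports of its answers form an independent set of $\cH$. Its fingerprint can be described by a \emph{code}: a list of $L$ slots, each blank or naming a question and an answer. There are $(2m+1)^L=e^{o(m)}$ codes.

Fix a code and reveal the mindsets on the questions it names. This determines a container $\cC$, and we need only consider the case that $\cC$ is sparse. The other questions are still independent and uniform. Let $\delta$ be as in Lemma~\ref{lem:stab}.
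\begin{itemize}
\item If $\U(\cC)<1/2-\delta$, then the probability that every other question has an answer with support in $\cC$ is at most $(1-2\delta)^{m-L}$.
\item Otherwise $\U(\cC\setminus\mathcal S_i)\le1/100$ for some $i$ determined by $\cC$. Except with probability $e^{-\Omega(m)}$, at most $m/25$ of the other questions have an answer with support in $\cC\setminus\mathcal S_i$.
\end{itemize}
Take a union bound over the codes. With high probability, the code of every $\tau$ without light triples falls in the second case, and $\tau$ differs from $\mu_i$ on at most $m/25+L<m/20$ questions.
\end{proof}

\subsubsection{Exact recovery}

In this part $d=k-1$. Fix $i$ and identify $[k]\setminus\{i\}$ with $[d]$. Let $Z_s\subseteq[d]$ be the set of mindsets that disagree with $\mu_i$ on question $s$, and put $\bar Z_s=[d]\setminus Z_s$. The sets $Z_s$ are independent and uniform. We call $s$ balanced if $Z_s$ is balanced. Given $\tau$, we call $s$ \emph{flipped} if $\tau(s)\ne\mu_i(s)$.

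The answer of $\tau$ to $s$ has support $Z_s$ if $s$ is flipped, and $\bar Z_s\cup\{i\}$ otherwise. An orientation without light triples therefore obeys the following rule, for distinct questions $s,t,u$:
\begin{equation}\label{eq:rule}
s\text{ is flipped},\quad Z_s\subseteq A,\quad\psi_\pi(A,\bar Z_t,\bar Z_u)>0\quad\Longrightarrow\quad t\text{ or }u\text{ is flipped}.
\end{equation}
Fix three disjoint blocks $Q_1,Q_2,Q_3$ of $N$ questions each.

\begin{lemma}[Any flip forces a balanced flip]\label{lem:descent}
With probability $1-e^{-\Omega(k)}$, every $\tau\ne\mu_i$ without light triples has a flipped balanced question in one of the blocks.
\end{lemma}

\noindent\underline{Intuition:} The most lopsided question is the easiest one to flip, as in the lower bound. Once $\lambda>\ln\kappa$, even this flip forces another one, and the new one is less lopsided.

\begin{proof}
For $x\in(1/2,1]$ and $z\in\{1/3,1/4\}$, define $\pi_0$ as follows. The first bit is $1$ with probability $x$. In that case the other two bits are $00,01,10$ with probabilities $1-2z,z,z$. Otherwise they are uniform. A direct calculation gives:
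\begin{center}
\begin{tabular}{ccc}
\toprule
$z$ & $J(\pi_0)$ & probability of two ones\\
\midrule
$1/3$ & $x\ln(4/3)$ & $1/4+5x/12$\\
$1/4$ & $(x/2)\ln2$ & $(1+x)/4\le1/2$\\
\bottomrule
\end{tabular}
\end{center}
We choose $x$ and $z$ so that $\pi_0$ is admissible, and $x=1$ or $I(x)>\lambda$. If $\lambda<\ln2$, let $x_\lambda\in(x_*,1)$ solve $I(x_\lambda)=\lambda$.
\begin{itemize}
\item If $\lambda<I(3/4)=0.1308\ldots$, then $\lambda<\ln1.16$, so $\beta=9/16$. Take $z=1/3$ and $x\le3/4$ slightly above $x_\lambda$. The probability of two ones is at most $9/16$. The rate is below $2\lambda$ because $x_\lambda>x_*$.
\item If $I(3/4)\le\lambda<\ln2$, take $z=1/4$ and $x$ slightly above $x_\lambda$. The rate is below $2\lambda$ because $2I(x)-(x/2)\ln2$ is increasing on $[3/4,1]$ and $2I(3/4)>0.26>\frac38\ln2$.
\item If $\lambda\ge\ln2$, take $z=1/4$ and $x=1$.
\end{itemize}
With probability $1-e^{-\Omega(k)}$, all $Z_s$ have density at most $x$. This is trivial for $x=1$, and otherwise it fails with probability at most $me^{-I(x)d}$.

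Put $y=x-1/2$ and $y'=x(1/2-z)$. Under $\pi_0$, the second bit is $0$ with probability $1/2+y'$. In all three cases $0<y'\le\frac34y$. Consider the admissible laws
\[
\pi_j=(4/5)^j\pi_0+\big(1-(4/5)^j\big)\nu.
\]
Under $\pi_j$, the first bit has mean $x_j=1/2+(4/5)^jy$. Each other bit is $0$ with probability $1/2+(4/5)^jy'$, which lies strictly between $1/2$ and $x_{j+1}$. Fix $j_0\ge1$ such that all sets with density in $[1/2,x_{j_0}]$ are balanced. For $j<j_0$, take the tolerance of $\pi_j$ so small that for typical $(A,B,C)$, the complements of $B$ and $C$ have density in $[1/2,x_{j+1}]$. Apply Lemma~\ref{lem:link} to these laws and to the sets $\bar Z_t$ of every pair of blocks.

Suppose that $s$ is flipped and $Z_s$ has density at most $x_j$, where $j<j_0$. Choose $A\supseteq Z_s$ of size $\lceil x_jd\rceil$, and two blocks not containing $s$. By \eqref{eq:mass} and \eqref{eq:link}, these blocks contain $t$ and $u$ with $\psi_{\pi_j}(A,\bar Z_t,\bar Z_u)>0$. By \eqref{eq:rule}, one of them, say $t$, is flipped, and $Z_t$ has density in $[1/2,x_{j+1}]$. We start at any flipped question with $j=0$ and take $j_0$ such steps.
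\end{proof}

For the last stage we use the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp}. Let $Y_u$ be independent centered $d_1\times d_2$ matrices with $\|Y_u\|\le R$, and let $\|\sum\E Y_uY_u^\top\|$ and $\|\sum\E Y_u^\top Y_u\|$ be at most $\sigma^2$. Then
\[
\P\Big(\Big\|\sum_uY_u\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
\]
If the dimensions are $N^{O(1)}$ and $R,\sigma^2=O(\Lambda/N)$, the sum thus has norm $o(1)$ with overwhelming probability. In particular, let $v_1,\dots,v_N$ be independent copies of a vector $v$ of dimension $N^{O(1)}$ with $\|v\|^2=O(\Lambda)$ and $\|\E vv^\top\|=O(1)$. Then with overwhelming probability
\begin{equation}\label{eq:cov}
\Big\|N^{-1}\sum_sv_sv_s^\top-\E vv^\top\Big\|=o(1).
\end{equation}

\begin{lemma}[Balanced questions expand]\label{lem:mix}
Let $(Q,Q',Q'')$ be an ordering of the blocks. For $s\in Q$ and $t\in Q'$ put
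\[
M_{st}=N^{-2}\sum_{u\in Q''}\psi_\nu(Z_s,\bar Z_t,\bar Z_u).
\]
With overwhelming probability, all sets $F\subseteq Q$ and $F'\subseteq Q'$ of balanced questions satisfy
\[
\sum_{s\in F,\,t\in F'}M_{st}\le\frac{|F||F'|}N+(\rho+o(1))\sqrt{|F||F'|}.
\]
\end{lemma}

\begin{proof}
Write $A_s=Z_s$, $B_t=\bar Z_t$ and $C_u=\bar Z_u$ for the three blocks, and drop the subscript $\nu$. These $3N$ sets are independent and uniform. By the symmetry of $\psi$, the bounds \eqref{eq:rows} apply to sums over the $A_s$ as well as the $B_t$. We first bound an operator on $L^2(\U)$, and then sample the three blocks one after another.

\emph{Before sampling.} Let $K^*(A,B)=\prod_j\big(1-\rho(-1)^{A_j+B_j}\big)$ be the density of the first two sets under $\nu^{\otimes d}$. The operator with kernel $K^*-1$ has eigenvalues $0$ and $(-\rho)^j$, $j\ge1$, so its norm is $\rho$. The kernel $K^*-K$ is symmetric and non-negative. By \eqref{eq:mass}, its rows at balanced sets have average $o(1)$. By Schur's test, its restriction to pairs of balanced sets has norm $o(1)$. Let $K_0$ equal $K-1$ on pairs of balanced sets and $0$ elsewhere. Then $K_0$ has operator norm at most $\rho+o(1)$. Also $K_0(A,B)^2\le\Lambda K(A,B)+1$.

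\emph{The first block.} The vectors $v_s=K_0(A_s,\cdot)\in L^2(\U)$ have squared norm at most $\Lambda+1$. Their second moment operator is the square of the operator $K_0$. By \eqref{eq:cov}, the map
\[
G\colon L^2(\U)\to\mathbb R^Q,\qquad f\mapsto N^{-1/2}\big(\langle v_s,f\rangle\big)_s,
\]
has norm at most $\rho+o(1)$. Fix sets $A_s$ for which this and \eqref{eq:rows} hold.

\emph{The second block.} The vectors $N^{-1/2}(K_0(A_s,B_t))_s$, $t\in Q'$, have squared norm at most $2\Lambda+1$ by \eqref{eq:rows}. Their second moment matrix is $GG^*$. By \eqref{eq:cov}, the matrix $M^0=N^{-1}(K_0(A_s,B_t))_{s,t}$ has norm at most $\rho+o(1)$. Fix sets $B_t$ for which this and \eqref{eq:rows} hold.

\emph{The third block.} Now $M$ is the sum of the independent non-negative matrices $X_u=N^{-2}(\psi(A_s,B_t,C_u))_{s,t}$. By \eqref{eq:rows}, their row and column sums are at most $R=2\Lambda/N$, so $\|X_u\|\le R$. The row and column sums of $\E M=N^{-1}(K(A_s,B_t))_{s,t}$ are at most $2$. Hence the symmetric non-negative matrices $\sum_u\E X_uX_u^\top$ and $\sum_u\E X_u^\top X_u$ have row sums, and thus norms, at most $2R$. Centering the $X_u$ decreases these two matrices in the semidefinite order, and $\|X_u-\E X_u\|\le2R$. So the matrix Bernstein inequality gives $\|M-\E M\|=o(1)$.

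For balanced $s$ and $t$ we have $\E M_{st}=1/N+M^0_{st}$. The claim follows by applying the bounds on $\|M^0\|$ and $\|M-\E M\|$ to the indicator vectors of $F$ and $F'$.
\end{proof}

\begin{lemma}[A balanced flip forces many flips]\label{lem:spread}
With overwhelming probability, every orientation without light triples that has a flipped balanced question in one of the blocks has at least $m/20$ flipped questions.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:link}, for $\nu$, and of Lemma~\ref{lem:mix} for all orderings of the blocks. Let $F_j$ be the set of flipped balanced questions in $Q_j$. We may assume that $F_1$ is the largest of these, with size $f\ge1$. By \eqref{eq:mass} and \eqref{eq:link},
\[
N^{-2}\sum_{s\in F_1}\ \sum_{t\in Q_2,\,u\in Q_3}\psi_\nu(Z_s,\bar Z_t,\bar Z_u)\ge(1-o(1))f.
\]
In every non-zero term, $t$ and $u$ are balanced. So \eqref{eq:rule} gives $t\in F_2$ or $u\in F_3$. Two applications of Lemma~\ref{lem:mix} bound the left side by $2f^2/N+(2\rho+o(1))f$. Since $\rho<1/3$, we get $f\ge(1/6-o(1))N\ge m/20$ for large $k$.
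\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:light}]
With high probability, the conclusion of Lemma~\ref{lem:close} holds, and those of Lemmas~\ref{lem:descent} and~\ref{lem:spread} hold for all $i\in[k]$. An orientation without light triples then differs from some $\mu_i$ on fewer than $m/20$ questions. By the last two lemmas, it equals $\mu_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}, first statement]
Put $\gamma=ka/n$ and $\zeta=\eps/8$. Condition \eqref{eq:new} implies $kp<2$ and $\gamma+\eps\le9/8$. For large $k$, every light triple satisfies
\[
k\,w(T)\le\big(\tfrac12+\omega+\zeta\big)kp+kp^2\le\gamma-\eps/2.
\]

With high probability, every triple has at least $\omega k$ elements that lie in two or more of its supports. This is trivial if $\omega=0$. If $\omega=1/16$, note that the number of such elements is binomial with parameters $k$ and $1/2$. So the failure probability is at most $8\binom m3e^{-I(1/16)k}$, which is $o(1)$ because $I(1/16)>0.459>3\ln1.16$. On this event, every witnessed triple satisfies
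\[
k\,w(T)\ge q^3+(\omega k-1)pq^2\ge1+\omega kp-O(1/k)\ge\gamma+\eps/2.
\]

Both $\sqrt{\gamma-\eps/2}$ and $\sqrt{\gamma+\eps/2}$ differ from $\sqrt\gamma$ by at least $\eps/5$. Apply Lemma~\ref{lem:conc} with $\Delta=\eps/(5\sqrt k)$. Except with probability $3m^3\exp(-\eps^2n/(25k))$, all witnessed triples have count above $a$, and all light triples have count below $a$. Then every mindset is a tangle, and by Proposition~\ref{prop:light} no other orientation is.
\end{proof}

\subsection{Consistency of more than three answers}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
Put $\theta=p/q=1-g$. Let $\tau$ be an orientation and $R$ a set of questions. The expected number of persons who agree with $\tau$ on $R$ is $nq^{|R|}W_R/k$, where
\[
W_R=\sum_{i=1}^k\theta^{|\{s\in R\,:\,\tau(s)\ne\mu_i(s)\}|}.
\]
If $\tau$ is a mindset, then $W_R\ge1$ for all $R$.

Suppose that $\tau$ is not a mindset, and let $\mu_1$, say, be a nearest one. By the triangle inequality, every other mindset differs from $\tau$ on at least $m/6$ questions. Choose a set $R'$ of $r-1$ questions uniformly at random. By Maclaurin's inequality, each term of $W_{R'}$ with $i\ne1$ has mean at most $(1-g/6)^{r-1}\le g/(2k)$. So for some $R'$ these terms sum to at most $g/2$. Extend $R'$ to a set $R$ of $r$ questions that includes one on which $\tau$ and $\mu_1$ differ. Then $W_R\le\theta+g/2=1-g/2$.

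Both $1$ and $\sqrt{1-g/2}$ differ from $\sqrt{1-g/4}$ by at least $g/8$. Apply Lemma~\ref{lem:conc} with $t=\frac g8\sqrt{nq^r/k}$ to each of the at most $(2m)^r$ choices of $r$ questions and answers. With the stated probability, all counts with $W_R\ge1$ exceed $(1-g/4)q^rn/k$, and all counts with $W_R\le1-g/2$ fall below this number. As counts are integers, the mindsets are exactly the $r$-wise tangles.
\end{proof}

\end{document}
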